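\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Price of Outlying Curvature in Convex Finite Sums:\\
Newton Steps from a Near-Optimal Number of Hessian--Vector Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank Newton methods for an average of $n$ functions treat $k$ stiff directions by multiplying the Hessian with about $k$ vectors. This takes $nk$ products with component Hessians. We determine, up to logarithmic factors, how many such products a Newton step needs when the components are convex. Suppose that the Hessian has at most $s$ eigenvalues below $\mu$, and that every component has curvature at most $\kappa\mu$ on a common, unknown subspace of codimension $k$. We give a randomized Nystr\"om-type method that, in exact arithmetic, uses
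\[
\Ot\bigl(n+k+(s+1)\min\{\kappa,\sqrt{n\kappa}\}\bigr)
\]
products. We prove a matching lower bound for all randomized algorithms, provided that $\kappa$ exceeds an absolute constant and that the dimension, the allowed eigenvalue range and the inverse accuracy are polynomially large. The method does not form an accurate approximation of the Hessian, and no method this fast can. On a high-dimensional class where a Newton step costs $\Ot(n+k)$ products, a constant-factor spectral approximation costs $\Omega(nk)$.
\end{abstract}

\section{Introduction}
Many problems in machine learning take the form
\begin{equation}\label{eq:obj}
\min_{w\in\R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),
\end{equation}
where each $f_i$ is convex and is the loss on one example, one task or one shard of data. The Newton step at $w$ solves
\begin{equation}\label{eq:newton}
Hx=b,\qquad H=\sum_{i=1}^n H_i,\qquad H_i=\tfrac1n\nabla^2f_i(w),\qquad b=\nabla f(w).
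\end{equation}
Automatic differentiation computes a product $H_iv$ at roughly the cost of one component gradient. We call such a product a \emph{query}, so that $n$ queries make one epoch.

Variance-reduced first-order methods \cite{JZ,Katyusha,Varag} solve \eqref{eq:newton} with $\Ot(n+\sqrt{n\kappa})$ queries when $\nabla^2f_i\preceq\kappa\mu I$ and $H\succeq\mu I$. A single outlying eigenvalue can make this bound useless. Conjugate gradients (CG) tolerate outliers \cite{AL}, but their bounds charge at least one epoch for each.

Low-rank Newton methods try to combine the two advantages. Singh, Tankariya and Yamada \cite{STY} precondition stochastic gradients with a Nystr\"om approximation built from a few Hessian columns, and related preconditioners appear in \cite{GOS,FTU,PROMISE}. Each column of the full Hessian again costs an epoch. This construction is the dominant cost in \cite{STY}, which leaves both a faster method and superlinear convergence as future work. Subsampling reduces the cost when the components resemble each other. The Newton sketch \cite{PW} needs a square root of the Hessian, which queries do not provide.

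This paper asks what an outlying eigenvalue must cost. We allow $k$ stiff directions and $s$ eigenvalues below $\mu$, and we let $\kappa$ be the component condition number that remains without them (Assumptions~\ref{as:psd}--\ref{as:small}). Up to logarithmic factors, the answer is
\begin{equation}\label{eq:Phi}
\Phi=n+k+(s+1)\min\{\kappa,\sqrt{n\kappa}\}.
\end{equation}
Thus a large outlier costs about one query, however large $n$ is. A small outlier costs $\min\{\kappa,\sqrt{n\kappa}\}$ queries, which is at least an epoch when $\kappa\ge n$.

\medskip\noindent{\bf Contribution:} All results concern convex components and exact arithmetic.
\begin{itemize}
\item We solve \eqref{eq:newton} with $\Ot(\Phi)$ queries while storing $\Ot(k+s+1)$ vectors (Theorem~\ref{th:upper}). The dimension and the sizes of the outliers enter only through logarithms, and the other eigenvalues need not decay. If the Hessian is Lipschitz, this gives local quadratic convergence within the same bound (Corollary~\ref{co:newton}).
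\item We prove that every randomized algorithm needs $\Omega(\Phi)$ queries, for all $n,k,s$ and all $\kappa$ above an absolute constant. This requires the dimension, the eigenvalue range and the inverse accuracy to be polynomially large in $\Phi$ (Theorem~\ref{th:lower}).
\item We separate solving from approximating. Consider Hessians that are well conditioned apart from $k$ large eigenvalues, in dimension at least of order $nk$. For $q\le\min\{n,k\}$, a factor-$q$ approximation needs $\Omega(nk/q)$ queries, and this trade-off is tight up to logarithms (Theorem~\ref{th:approx}). A Newton step on the same class needs only $\Ot(n+k)$.
\end{itemize}

\section{Proposed method}
We write $\|x\|_A^2=x^\top Ax$ and order eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. An \emph{$\epsilon$-solution} of $Ax=b$ is a vector $\hat x$ with $\|\hat x-A^{-1}b\|_A\le\epsilon\|A^{-1}b\|_A$. The failure probability is $\delta$, and $\chi$ is such that the spectrum of $H$ lies in $[\mu/\chi,\mu\chi]$. The notation $\Ot$ hides polylogarithmic factors in $n,d,\kappa,\chi,1/\epsilon$ and $1/\delta$.

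\subsection{A dominating Nystr\"om metric}
A preconditioner $Q$ is usually required to approximate the sum $H$. We require only that it dominate each summand.

\begin{definition}[Dominating metric]
A matrix $Q\succ0$ \emph{dominates} the positive semi-definite (PSD) matrices $H_1,\dots,H_n$ if $H_i\preceq7Q$ for every $i$.
\end{definition}

Suppose that also $Q\preceq H$. Then $Q$ may still underestimate $H$ by a factor $7n$. A variance-reduced method can afford this loss, because a condition number of order $n$ costs it only $\Ot(1)$ epochs.

Algorithm~\ref{alg:dom} builds a dominating metric in one sweep over the components. For each component it forms a Nystr\"om approximation, using test vectors on which the current metric is too small. Different components receive different test vectors. The residual $R$ is never formed: a product with $R$ takes one query and the stored columns.

\begin{algorithm}[t]
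\caption{\textsc{Dominate}$(Q_0)$}\label{alg:dom}
\begin{algorithmic}[1]
\STATE $Q=Q_0$, and $Z$ is the empty matrix
\FOR{$i=1,\dots,n$}
\STATE $R=H_i$
\LOOP
\STATE draw $v_0\sim N(0,Q^{-1})$ and set $v=(Q^{-1}R)^tv_0$, with $t=\Ot(1)$
\STATE \textbf{if} $v^\top Rv\le3\,v^\top Qv$ \textbf{then} exit the loop
\STATE $z=Rv/\sqrt{v^\top Rv}$; append $z$ to $Z$; $R=R-zz^\top$; $Q=Q+zz^\top$
\ENDLOOP
\ENDFOR
\RETURN $Q=Q_0+ZZ^\top$
\end{algorithmic}
\end{algorithm}

\subsection{Removing the small eigenvalues}
If $s=0$, it suffices to run Algorithm~\ref{alg:dom} from a multiple of the identity and then apply an accelerated variance-reduced method in the metric $Q$. If $s>0$, the starting matrix must be small wherever $H$ is small. Algorithm~\ref{alg:main} finds these directions by inverse iteration. When $\kappa\ll n$, it iterates on a subsample of $\Ot(\kappa)$ components. The stored columns supply the stiff directions that the subsample misses.

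\begin{algorithm}[t]
\caption{Newton step with a dominating metric}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\rho=\kappa\mu/n$, \ $\sigma=\min\{\mu,\rho\}$, \ $a=\lceil56\log(d/\delta)\rceil$, \ $\theta=4a\kappa/n$
\STATE $Q=\textsc{Dominate}(\rho I)=\rho I+ZZ^\top$
\STATE \textbf{if} $\theta\ge1$, set $G=H$; \textbf{else} put each $i$ in $S$ independently with probability $\theta$ and set $G=\sum_{i\in S}H_i+aZZ^\top$
\STATE draw a standard Gaussian $\Omega\in\R^{d\times s}$ and compute $\widehat Y\approx(\sigma(G+\sigma I)^{-1})^t\,\Omega$, with $t=\Ot(1)$, by Lemma~\ref{le:vr} in the metric $Q$
\STATE let $\Pi$ be the orthogonal projector onto the range of $\widehat Y$ (so $\Pi=0$ if $s=0$)
\STATE $Q'=\textsc{Dominate}\bigl(\rho(I-\Pi)+(\mu/\chi)I\bigr)$
\STATE solve $Hx=b$ by Lemma~\ref{le:vr} in the metric $Q'$
\end{algorithmic}
\end{algorithm}

\medskip\noindent{\bf Computational complexity:}
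Every metric above is a multiple of the identity plus a matrix of rank $\Ot(k+s)$, so its inverse can be applied by the Woodbury formula. The method stores $\Ot(k+s+1)$ vectors and the set $S$. Apart from the queries, it performs $\Ot(d(k+s+1)\Phi)$ arithmetic operations. The saving is therefore in oracle calls, and it matters when component Hessians have high rank and are expensive to apply. Rank-one components can be read completely with $n$ queries.

\section{Theoretical Analysis}
This section states the results. The proofs are in Appendix~\ref{app}.

\subsection{Assumptions and Lemmas}
An algorithm is given $b$, integers $0\le k,s\le d$, and numbers $\mu>0$ and $\kappa,\chi\ge1$. It accesses the $H_i$ only through queries.

\begin{assumption}\label{as:psd}
Each $H_i$ is PSD, and $(\mu/\chi)I\preceq H\preceq\mu\chi I$.
\end{assumption}

\begin{assumption}[Stiff directions]\label{as:large}
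There is a subspace $U\subseteq\R^d$ of codimension at most $k$ such that $u^\top(nH_i)u\le\kappa\mu\|u\|^2$ for all $u\in U$ and all $i$.
\end{assumption}

\begin{assumption}[Small eigenvalues]\label{as:small}
At most $s$ eigenvalues of $H$ are smaller than $\mu$.
\end{assumption}

The subspace $U$ is unknown. For $k=s=0$ these are the usual assumptions of variance reduction. Since $H_i\preceq H$, Assumption~\ref{as:large} always holds with $\kappa=n\max\{1,\lambda_{k+1}(H)/\mu\}$ for $k<d$. Our bounds therefore also apply when only the spectrum of the sum is controlled.

The first lemma bounds the number of Nystr\"om columns, summed over all components.

\begin{lemma}\label{le:dom}
Let the $H_i$ be PSD and let $Q_0\succ0$ satisfy $H\preceq\Lambda Q_0$. Suppose that $u^\top H_iu\le u^\top Q_0u$ for all $i$ and all $u$ in a subspace of codimension at most $k$. Then Algorithm~\ref{alg:dom} returns $Z$ with at most $M=k\log_2(1+\Lambda)$ columns, and $ZZ^\top\preceq H$. With $O((n+M)\log(2d(n+M)/\delta))$ queries, its output dominates $H_1,\dots,H_n$ with probability at least $1-\delta$.
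\end{lemma}

The next lemma turns a dominating metric into a solver.

\begin{lemma}\label{le:vr}
Let $A=\sum_{i=1}^{n'}A_i$ with $A_i$ PSD. Suppose that a known matrix $Q$ dominates the $A_i$ and that $Q\preceq rA$ with $r\ge1$. Then an $\epsilon$-solution of $Ax=b$ can be found with probability at least $1-\delta$ from $O(n'\sqrt r\log(2n'r/(\epsilon\delta)))$ products $A_iv$.
\end{lemma}

The third lemma shows that $\Pi$ captures the small eigenvalues of $H$.

\begin{lemma}\label{le:defl}
Under Assumptions~\ref{as:psd}--\ref{as:small}, with probability $1-O(\delta)$, lines 1--5 of Algorithm~\ref{alg:main} use $\Ot(n+k+s\min\{\kappa,\sqrt{n\kappa}\})$ queries and produce $\Pi$ with $\sigma(I-\Pi)\preceq(4a+5)H$.
\end{lemma}

\subsection{Convergence analysis of the proposed method}

\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:psd}--\ref{as:small}, with probability $1-O(\delta)$, Algorithm~\ref{alg:main} returns an $\epsilon$-solution of $Hx=b$ after $\Ot(\Phi)$ queries, where $\Phi$ is defined in \eqref{eq:Phi}. Each further right-hand side costs $\Ot(n+\sqrt{n\kappa})$ queries.
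\end{theorem}

For comparison, the classical bound for CG \cite{AL} gives $\Ot(nk+n(s+1)\sqrt\kappa)$ queries under the same assumptions.

\subsection{Optimality}
Our hard instances are built from Wishart matrices. We write $\mathcal W_m(\nu)$ for the law of $X^\top X$, where $X\in\R^{\nu\times m}$ is standard Gaussian. The following lemma limits how many right-hand sides can be solved accurately with few products. In it, $Y$ plays the role of the residual of the system with right-hand sides $E$.

\begin{lemma}\label{le:wish}
Let $1\le p\le t\le h\le m/16$ be integers, let $W\sim\mathcal W_m(m+h)$, and fix $E\in\R^{m\times p}$ with orthonormal columns. Let a deterministic adaptive algorithm compute $\lfloor m/2\rfloor$ products of $W$ with linearly independent vectors, and put $m'=\lceil m/2\rceil$.
\begin{enumerate}
\item[(a)] We have $E^\top W^{-1}E=K+Y^\top R^{-1}Y$, where $K$ and $Y\in\R^{m'\times p}$ are determined by the transcript, and $R\sim\mathcal W_{m'}(m'+h)$ conditionally on the transcript. Moreover, $\|R\|\le\|W\|$ and $\|Y^\top Y\|\le\|W\|\|W^{-1}\|$.
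\item[(b)] $\E\det(Y^\top Y)^{-t}\le e^{14th}$.
\item[(c)] Let $\pi$ be the conditional density of $R^{-1}$ and let $\delta_0=10^{-5}m^{-3}$. If $\|R\|\le18m$ and $\Delta$ is symmetric with $\|\Delta\|\le\delta_0$, then $\pi(R^{-1}+\Delta)\ge0.99\,\pi(R^{-1})$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge1$, $k,s\ge0$ and $\kappa\ge C$, and let
\[
d\ge C\Phi\log(2n),\qquad \chi\ge\Phi^C,\qquad \epsilon\le\Phi^{-C}.
\]
Suppose that a randomized algorithm returns an $\epsilon$-solution with probability at least $0.9$ on every instance satisfying Assumptions~\ref{as:psd}--\ref{as:small}. Then it makes at least $c\Phi$ queries in the worst case.
\end{theorem}

The main difficulty is the term containing $s$. A direct sum of hard instances would multiply the number of small eigenvalues by the number of blocks. We instead make all blocks share the same $s$ small eigenvalues. The smallest of them reveals the determinant of a hidden orthogonal matrix. We show that any single block that has received few queries can be perturbed so that this determinant changes sign while all answers stay the same.

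\subsection{The cost of approximating the Hessian}
Call an explicit matrix $P$ a \emph{$q$-approximation} of $H$ if $P\preceq H\preceq qP$.

\begin{theorem}\label{th:approx}
There is an absolute constant $C$ with the following property. Let $1\le q\le\min\{n,k\}$ and $d\ge Cnk$. Consider the sums $H$ of $n$ PSD matrices with $I\preceq H\preceq CqI$ and $\lambda_{k+1}(H)\le10$.
\begin{enumerate}
\item[(a)] A randomized algorithm that outputs a $q$-approximation of every such $H$ with probability at least $0.9$ makes more than $nk/(1300q)$ queries in the worst case.
\item[(b)] With probability $1-\delta$, a $77q$-approximation can be computed with $\Ot(nk/q)$ queries, and an $\epsilon$-solution of $Hx=b$ with $\Ot(n+k)$ queries.
\end{enumerate}
\end{theorem}

For constant $q$, part (a) says that the order of $k$ epochs spent on a rank-$k$ Nystr\"om approximation is necessary for that task. Part (b) says that the Newton step does not require them.

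\subsection{Closeness to Newton's method}
We return to the non-quadratic problem \eqref{eq:obj}.

\begin{corollary}\label{co:newton}
Let the $f_i$ be convex and twice continuously differentiable, and let $w_*$ minimize $f$. On the ball of radius $r_0=\mu/(2\chi L_H)$ around $w_*$, suppose that $\nabla^2f$ is $L_H$-Lipschitz and that Assumptions~\ref{as:psd}--\ref{as:small} hold at every point. The subspace $U$ may depend on the point. Start Newton's method in this ball and compute its steps by Algorithm~\ref{alg:main}. For $\epsilon\le1/4$, with probability $1-\delta$,
\[
\|w_t-w_*\|\le2r_0\,2^{-2^t}\qquad\text{for all }t\le\lceil\log_2\log_2(1/\epsilon)\rceil,
\]
and the total number of queries and component gradients is $\Ot(\Phi)$.
\end{corollary}

\section{Related work}
\noindent{\bf Nystr\"om and low-rank Newton methods:}
Low-rank preconditioners have been combined with variance reduction in \cite{GOS,STY,PROMISE}, with CG in \cite{FTU}, and with gradient methods in \cite{Liu,DSJ}. These methods approximate the leading part of the Hessian or of a subsampled Hessian. Theorem~\ref{th:approx} shows that an accurate approximation of this kind costs $\Omega(nk)$ queries in the worst case. For $n=1$ and $s=0$, our bound becomes the known $\Ot(k+\sqrt\kappa)$; see \cite{AL,Liu}. Derezi\'nski, Musco and Yang \cite{DMY} and Derezi\'nski and Sidford \cite{DS} also use deliberately weak preconditioners for systems with $k$ large eigenvalues. They bound running time for explicitly given matrices, and their sparse sketches need access to the entries.

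\medskip\noindent{\bf Lower bounds:}
For $k=s=0$, lower bounds of order $n+\sqrt{n\kappa}$ were proved by Lan and Zhou \cite{LZ} for a restricted class of methods, and by Woodworth and Srebro \cite{WS} for all randomized methods on non-quadratic functions. Lower bounds for products with a single matrix appear in \cite{SER,SWYZ,BHSW}. Lemma~\ref{le:wish}(a) rests on the observation of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} that the unexplored part of a Wishart matrix is again Wishart. Testing the least eigenvalue with a linear solver is also their strategy, and they prove the term $k$ up to logarithms. To our knowledge, the joint dependence on $n,k,s,\kappa$ in Theorems~\ref{th:upper} and~\ref{th:lower} is new, as is Theorem~\ref{th:approx}.

\medskip\noindent{\bf Spanners and sampling:}
Selecting a few vectors that dominate all the others is the idea behind spectral spanners \cite{IMOR}. Counting the selections by a determinant is standard in online row sampling \cite{CMP}. Lemma~\ref{le:dom} applies these ideas to implicit matrices whose remaining spectrum may be flat in any number of dimensions. Lemma~\ref{le:defl} uses the usual analysis of subspace iteration \cite{HMT}. The instance for small eigenvalues borrows the idea of additive secret sharing.

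\section{Conclusion}
We determined the query complexity of a Newton step for convex finite sums with outlying curvature, up to logarithmic factors and in the parameter range of Theorem~\ref{th:lower}. Large outliers cost about one query each, and small ones cost $\min\{\kappa,\sqrt{n\kappa}\}$ each. The optimal method uses Nystr\"om columns to dominate the components separately, which is provably cheaper than approximating their sum. Our lower bound places the small outliers polynomially far below $\mu$, and we do not know the complexity when they are only moderately small. We have not studied rounding errors or practical performance.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{le:dom}}
\begin{proof}
The algorithm and the hypotheses are invariant under linear changes of variables, so assume $Q_0=I$. Call the given subspace $U$.

For PSD $R$, the Cauchy--Schwarz inequality gives $(x^\top Rv)^2\le(x^\top Rx)(v^\top Rv)$, that is, $zz^\top\preceq R$. Hence $R$ stays PSD. If $N_i$ is the sum of the terms $zz^\top$ taken from component $i$, then $N_i\preceq H_i$. Consequently $ZZ^\top\preceq H$.

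Each accepted column satisfies
\[
z^\top Q^{-1}z\ge\frac{(z^\top v)^2}{v^\top Qv}=\frac{v^\top Rv}{v^\top Qv}>3,
\]
so it multiplies $\det Q$ by at least $4$. On the other hand, $(z^\top u)^2\le u^\top H_iu\le\|u\|^2$ for $u\in U$. Thus the projection $Z_U$ of $Z$ onto $U$ has columns of norm at most one. Suppose that $Z$ has $j$ columns. Fischer's inequality for the splitting $U\oplus U^\perp$, followed by Hadamard's inequality, gives
\[
4^j\le\det(I+ZZ^\top)\le\det(I+Z_U^\top Z_U)\,(1+\Lambda)^k\le2^j(1+\Lambda)^k .
\]
Therefore $j\le M$, and line 5 is executed at most $n+M$ times.

Line 5 is the power method for $\widetilde R=Q^{-1/2}RQ^{-1/2}$ from a standard Gaussian vector $g$. Assume $\widetilde R\ne0$, and let $g_1$ be the coordinate of $g$ along a top eigenvector. The fraction of $\|\widetilde R^tg\|^2$ carried by eigenvalues below $\frac34\|\widetilde R\|$ is at most $(3/4)^{2t}\|g\|^2/g_1^2$. For $t=O(\log(2d(n+M)/\delta))$, this is at most $1/3$ with probability $1-\delta/(n+M)$. The Rayleigh quotient is then at least $\|\widetilde R\|/2$. So, with probability $1-\delta$, every exit from the loop happens with $R\preceq6Q$. At that moment $H_i=R+N_i\preceq7Q$, and $Q$ only increases afterwards.
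\end{proof}

\subsection{Proof of Lemma~\ref{le:vr}}
\begin{proof}
We use the following consequence of \cite[Theorem 2]{Varag}. Let $F$ be an $\alpha$-strongly convex average of $n'$ convex $L$-smooth functions. Then $O((n'+\sqrt{n'L/\alpha})\log(2n'L/(\alpha\epsilon')))$ component gradients suffice to find $y$ with $\E F(y)-\min F\le\epsilon'(F(0)-\min F)$.

Apply this to $F_i=\frac{n'}2x^\top A_ix-b^\top x$ in the variable $y=Q^{1/2}x$. Here $L=7n'$, $\alpha=1/r$ and $F-\min F=\frac12\|x-A^{-1}b\|_A^2$. Take $\epsilon'=\epsilon^2\delta$ and use Markov's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{le:defl}}
\begin{proof}
Lemma~\ref{le:dom} applies to line 2 with $\Lambda=n\chi$. That line costs $\Ot(n+k)$ queries, and we assume that it succeeds. If $s=0$, then $\sigma I\preceq\mu I\preceq H$ and we are done. Let $s\ge1$ and $N=ZZ^\top$.

\emph{The subsample.} We claim that
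\begin{equation}\label{eq:G}
N\preceq G\preceq(1+a)H,\qquad\text{and $G$ has at most $s$ eigenvalues below $\sigma$.}
\end{equation}
Only the eigenvalue count for $\theta<1$ needs proof. The matrix Chernoff bound \cite{Tropp} states that a sum of independent PSD $d\times d$ matrices, each of norm at most $\tau$ and with total mean $I$, is $\succeq I/2$ except with probability $de^{-1/(8\tau)}$. Apply it to the matrices $\mathbf 1_{i\in S}H_i$ together with $a$ copies of $Q$, all conjugated by $(\theta H+aQ)^{-1/2}$. We may take $\tau=7/a$. With probability $1-\delta$,
\[
G+a\rho I=\sum_{i\in S}H_i+aQ\succeq\tfrac\theta2H .
\]
Since $\theta\mu/2=2a\rho$, all but $s$ eigenvalues of $G$ are at least $a\rho\ge\sigma$. This proves \eqref{eq:G}. Also, $|S|\le8a\kappa$ with probability $1-\delta$.

In both cases $G+\sigma I$ is a sum of $\Ot(\min\{n,\kappa\})$ matrices dominated by $Q$. These are components $H_i$, copies of $N$, and $\sigma I$. Moreover, $Q=\rho I+N\preceq(\rho/\sigma)(G+\sigma I)$ and $\rho/\sigma=\max\{1,\kappa/n\}$. By Lemma~\ref{le:vr}, one solve with $G+\sigma I$ costs $\Ot(\min\{\kappa,\sqrt{n\kappa}\})$ queries. Line 4 makes $st$ solves, and we give each of them failure probability $\delta/(st)$.

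\emph{The inverse iteration.} Put $J=\sigma(G+\sigma I)^{-1}$, so that $\|J\|\le1$. An $\epsilon'$-solution yields $Jy$ with Euclidean error at most $\epsilon'\|y\|$. Taking $\epsilon'=2^{-t}/(2t)$ gives $\|\widehat Y-J^t\Omega\|\le2^{-t}\|\Omega\|_F$.

Let $V\in\R^{d\times s}$ hold the top $s$ eigenvectors of $J$. By \eqref{eq:G}, all other eigenvalues of $J$ are at most $1/2$. The matrix $V^\top\Omega$ is a square standard Gaussian matrix, so $\Xi=\|\Omega\|_F\|(V^\top\Omega)^{-1}\|\le\operatorname{poly}(d/\delta)$ with probability $1-\delta$.

Split any $x$ as $x_0+x_1$, where $x_0$ is its projection onto the eigenvectors of $G$ with eigenvalue below $\sigma/2$. These eigenvectors lie in the range of $V$, and their $J$-eigenvalues exceed $2/3$. Also, $\|x_1\|^2\le2x^\top Gx/\sigma$. Let $c=(V^\top\Omega)^{-1}V^\top J^{-t}x_0$. Then $VV^\top J^t\Omega c=x_0$, and hence
\[
\|\widehat Yc-x_0\|\le2\cdot2^{-t}\|\Omega\|_F\|c\|\le2\,\Xi\,(3/4)^t\|x\|\le\|x\|/\sqrt{2\chi}
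\]
for a suitable $t=O(\log(2d\chi/\delta))$. It follows that $\|(I-\Pi)x\|^2\le4x^\top Gx/\sigma+\|x\|^2/\chi$. Finally, $G\preceq(1+a)H$ and $(\sigma/\chi)I\preceq H$ give the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}
\begin{proof}
Assume the conclusion of Lemma~\ref{le:defl}, and let $Q_0=\rho(I-\Pi)+(\mu/\chi)I$. The subspace $U\cap\ker\Pi$ has codimension at most $k+s$, and on it $u^\top H_iu\le\rho\|u\|^2\le u^\top Q_0u$. Also, $H\preceq\chi^2Q_0$. By Lemma~\ref{le:dom}, line 6 costs $\Ot(n+k+s)$ queries and returns a dominating metric with
\[
Q'\preceq Q_0+H\preceq(4a+7)(\rho/\sigma)H .
\]
By Lemma~\ref{le:vr}, line 7 costs $\Ot(n\sqrt{\rho/\sigma})=\Ot(n+\sqrt{n\kappa})$ queries. Only this line depends on $b$. Since $\sqrt{n\kappa}\le n+\min\{\kappa,\sqrt{n\kappa}\}$, the total is $\Ot(\Phi)$.
\end{proof}

\subsection{Proof of Lemma~\ref{le:wish}}
\begin{proof}
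(a) We may assume that the query vectors are orthonormal. We maintain the following invariant. The matrix $W$ is a known matrix plus a matrix $R$ supported on the orthogonal complement of the past queries. If this complement has dimension $j$, then $R\sim\mathcal W_j(j+h)$ given the transcript. Finally, $E^\top W^{-1}E=K+Y^\top R^{-1}Y$ with known $K\succeq0$ and known $Y$. Initially $R=W$, $K=0$ and $Y=E$.

Choose an orthonormal basis of the complement that starts with the next query. By rotation invariance and the Bartlett decomposition \cite[Section 3.2]{Muirhead},
\[
R=\begin{pmatrix}\alpha&\sqrt\alpha\,g^\top\\ \sqrt\alpha\,g&R'+gg^\top\end{pmatrix},
\]
where $\alpha$, $g$ and $R'$ are independent, $\alpha$ is chi-squared with $j+h$ degrees of freedom, $g\sim N(0,I_{j-1})$, and $R'\sim\mathcal W_{j-1}(j-1+h)$. The query reveals exactly $\alpha$ and $g$. Let $y^\top$ be the first row of $Y$ in this basis, and let $Y_\perp$ hold the other rows. Block inversion gives
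\[
Y^\top R^{-1}Y=yy^\top/\alpha+Y'^\top R'^{-1}Y',\qquad Y'=Y_\perp-gy^\top/\sqrt\alpha .
\]
This preserves the invariant. Clearly $\|R'\|\le\|R\|$, and so $Y^\top Y\preceq\|R\|\,Y^\top R^{-1}Y\preceq\|W\|\,E^\top W^{-1}E$ at every step.

(b) Consider the ratio $\zeta=\det(Y'^\top Y')/\det(Y^\top Y)$ for one query, where $j\ge m/2+1$. It is unchanged if $Y$ is multiplied on the right by an invertible matrix. So assume that $Y$ has orthonormal columns and that $y=(\cos\phi,0,\dots,0)^\top$. Then the last $p-1$ columns of $Y'$ are orthonormal and do not involve $g$. Their orthogonal complement has dimension $\ell=j-p$. It contains the first column of $Y_\perp$, which has norm $|\sin\phi|$. The ratio $\zeta$ is the squared norm of the projection of the first column of $Y'$ onto this complement. In suitable coordinates,
\[
\zeta=\|\sin\phi\;e_1+r\cos\phi\;\omega\|^2=(\sin^2\phi+r^2\cos^2\phi)(1+\beta\omega_1).
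\]
Here $r^2$ is a ratio of independent chi-squared variables with $\ell$ and $j+h$ degrees of freedom. The vector $\omega$ is uniform on the unit sphere of $\R^\ell$ and independent of $r$. The number $\beta\in[-1,1]$ depends only on $r$ and $\phi$.

The function $\beta\mapsto\E(1+\beta\omega_1)^{-t}$ is even and convex, so it is largest at $\beta=1$. Convexity also gives $(\sin^2\phi+r^2\cos^2\phi)^{-t}\le\sin^2\phi+r^{-2t}\cos^2\phi$. The variable $(1+\omega_1)/2$ has the law $\operatorname{Beta}(\frac{\ell-1}2,\frac{\ell-1}2)$, and $\ell-1-2t\ge m/4$. Hence
\begin{align*}
\E(1+\omega_1)^{-t}&=\prod_{i=1}^t\frac{\ell-1-i}{\ell-1-2i}\le\Bigl(1+\frac{4h}m\Bigr)^t,\\
\E r^{-2t}&=\prod_{i=1}^t\frac{\ell+p+h+2i-2}{\ell-2i}\le\Bigl(1+\frac{24h}m\Bigr)^t .
\end{align*}
Thus $\E[\zeta^{-t}\mid\text{past}]\le e^{28th/m}$. In particular, $Y$ keeps full column rank almost surely. Initially $\det(Y^\top Y)=1$, and there are at most $m/2$ queries, which proves (b).

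(c) The inverse Wishart density is proportional to $\det(V)^{-(2m'+h+1)/2}\exp(-\frac12\tr V^{-1})$. On the segment $V=R^{-1}+u\Delta$, $0\le u\le1$, we have $V\succeq I/(20m)$. Therefore
\[
\Bigl|\frac{d}{du}\log\pi(V)\Bigr|\le2m\,|\tr(V^{-1}\Delta)|+\tfrac12|\tr(V^{-2}\Delta)|\le240m^3\|\Delta\|\le0.01 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
\begin{proof}
Let $T$ be the worst-case number of queries. On inputs outside the class we also stop the algorithm after $T$ queries. It suffices to bound $T$ from below by each of $n$, $k$, $\min\{\kappa,\sqrt{n\kappa}\}$ and $s\min\{\kappa,\sqrt{n\kappa}\}$, up to constants. By scaling we may choose $\mu$ freely. On unused coordinates every $H_i$ equals $(\mu/n)I$ and $b$ vanishes. Since $\Phi\ge2$, powers of $\Phi$ absorb absolute constants.

\medskip\noindent\emph{Step 1: the term $n$.}
Take $\mu=1$, $b=e_1$ and $H_i=a_iI/n$, with independent uniform $a_i\in\{1,2\}$. For $\epsilon\le1/(8n)$, an $\epsilon$-solution determines $\sum_ia_i$. If $T<n$, some $a_i$ is never seen, and the success probability is at most $1/2$. Hence $T\ge n$.

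\medskip\noindent\emph{Step 2: Wishart blocks.}
The other instances use $B\le n$ independent matrices $W_i\sim\mathcal W_m(m+h)$, where $72\lceil\log(2B)\rceil\le h\le m/16$. Let $X$ be a $\nu\times m$ standard Gaussian matrix with $\nu=m+h$. Then $\|X\|\le3\sqrt\nu$ except with probability $e^{-\nu/2}$. Also, $\|X^\dagger\|\le3e\sqrt\nu/(h+1)$ except with probability $3^{-h}$ \cite[Proposition 10.4]{HMT}. Put $\mu=h^2/(162m)$. The event
\[
\mathcal G=\{\mu I\preceq W_i\preceq18mI\ \text{ for all }i\}
\]
therefore has probability at least $0.99$. On $\mathcal G$ we have $\|W_i^{-1}\|\le m/32$ and $\|W_i\|\|W_i^{-1}\|\le m^2$.

In each instance a query involves at most one block $W_i$, and the solver is used to answer a question about the instance. We shall show that
\begin{equation}\label{eq:two}
\begin{aligned}
&\Pr(\mathcal G,\ \text{answer right})\ge0.86,\\
&\Pr(\mathcal G,\ \text{answer right},\ W_i\text{ gets at most }m/2\text{ queries})\le0.52\quad\text{for each }i.
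\end{aligned}
\end{equation}
Each block then gets more than $m/2$ queries with probability at least $1/3$, so $T\ge Bm/6$.

To prove the second inequality we fix the other blocks, $b$ and the random seed. We abort the algorithm, with an arbitrary answer, if it attempts more than $m/2$ queries to $W_i$. We then add queries until it has made exactly $\lfloor m/2\rfloor$ linearly independent ones, so that Lemma~\ref{le:wish} applies.

Except for the term $k$, the parameters are as follows. With $C_1=2\cdot10^6\le\kappa$, let
\begin{equation}\label{eq:BD}
B=\min\{n,\lfloor\kappa/C_1\rfloor\},\qquad D=\bigl\lfloor16\sqrt{\kappa/(C_1B)}\bigr\rfloor\ge16,\qquad m=hD .
\end{equation}
Then $BD=\Theta(\min\{\kappa,\sqrt{n\kappa}\})$. On $\mathcal G$, the matrix $H$ will be a sum of $B$ PSD block terms of norm at most $19m$ and at most one further PSD term of norm at most $1$. We split each block term equally among its own $\lfloor n/B\rfloor$ components, and the further term equally among all $n$. Every component then satisfies
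\[
n\|H_j\|\le40Bm=6480BD^2\mu\le\kappa\mu ,
\]so Assumption~\ref{as:large} holds with $U=\R^d$.

\medskip\noindent\emph{Step 3: the terms $k$ and $\min\{\kappa,\sqrt{n\kappa}\}$.}
Let $H=W_1\oplus\dots\oplus W_B$ and $b=(e_1,\dots,e_1)$. For the second term use \eqref{eq:BD} with $h=72\lceil\log(2n)\rceil$. For the term $k$ we may assume $k\ge1152$, by Step 1. In that case use $B=1$, $h=72$ and $m=k$, put $W_1$ in the first component, and let $U$ be spanned by the unused coordinates. In both cases the assumptions hold on $\mathcal G$.

The question is to estimate every $e_1^\top W_i^{-1}e_1$ with error less than $\delta_0\gamma/2$, where $\gamma=e^{-14h}/100$. These numbers are coordinates of $H^{-1}b$. On $\mathcal G$, an $\epsilon$-solution has Euclidean error at most $\epsilon\sqrt B/\mu$. Since $\delta_0\gamma\ge\Phi^{-O(1)}$, the first inequality in \eqref{eq:two} holds for large $C$.

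Apply Lemma~\ref{le:wish} to $W_i$ with $E=e_1$ and $p=t=1$. By (b), $\|Y\|^2\le\gamma$ has probability at most $0.01$. Fix a transcript with $\|Y\|^2>\gamma$. Translating $R^{-1}$ by $\delta_0I$ changes $e_1^\top W_i^{-1}e_1$ by more than $\delta_0\gamma$, which makes a right answer wrong. By (c), $0.99\Pr(\text{right},\|R\|\le18m)\le\Pr(\text{wrong})$. Hence $\Pr(\text{right},\|R\|\le18m)\le1/1.99$, and \eqref{eq:two} follows.

\medskip\noindent\emph{Step 4: an instance with $s$ small eigenvalues.}
By Step 3 we may assume that $s\ge2$, and by decreasing $s$ that it is even. Use \eqref{eq:BD} with $h=72(s+\lceil\log(2n)\rceil)$. Let $\eta=\Phi^{-C_2}$ for a large absolute constant $C_2$. The exponents written $O(1)$ below do not depend on $C_2$, and $C$ is chosen after $C_2$.

Let $E=[E_1,E_2]$ consist of the first $2s$ coordinate vectors of $\R^m$, with $s$ columns in each half. Let $O$ be Haar distributed on the orthogonal group $\mathrm O(s)$, independently of the blocks. Put
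\[
L_i=E_1^\top W_i^{-1}E_1,\qquad T_i=E_2^\top W_i^{-1}E_1 .
\]
Let $\widehat L_i$ and $M$ be obtained from $L_i$ and from $\sum_iT_i-\eta(I-O)$ by rounding each entry to the nearest multiple of $\eta^3$. The rounding errors have operator norm at most $s\eta^3/2$.

The variable is $x=(z,y_1,\dots,y_B)\in\R^{s+Bm}$. Define $H$ by $x^\top Hx=\sum_i\varphi_i+\psi$, where
\begin{align*}
\varphi_i&=y_i^\top W_iy_i-2y_i^\top E_1z+z^\top(\widehat L_i+s\eta^3I)z,\\
\psi&=(2Bm)^{-2}\Bigl\|\sum_iE_2^\top y_i-Mz\Bigr\|^2 .
\end{align*}
The $\varphi_i$ are the block terms and $\psi$ is the further term. Given the $\widehat L_i$ and $M$, a query can be answered from at most one product with one $W_i$. With $r_i=y_i-W_i^{-1}E_1z$ and $r=(r_1,\dots,r_B)$, we have
\begin{equation}\label{eq:forms}
\begin{aligned}
\varphi_i&=r_i^\top W_ir_i+z^\top(\widehat L_i-L_i+s\eta^3I)z,\\
\psi&=(2Bm)^{-2}\Bigl\|\sum_iE_2^\top r_i+\Bigl(\sum_iT_i-M\Bigr)z\Bigr\|^2 .
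\end{aligned}
\end{equation}
So every term is PSD. On $\mathcal G$, the matrix of $\varphi_i$ has norm at most the sum of the norms of its diagonal blocks, which is at most $19m$. Also $\|M\|\le Bm$, so the matrix of $\psi$ has norm at most $1$. This gives Assumption~\ref{as:large}. On the subspace $z=0$ we have $x^\top Hx\ge\mu\|x\|^2$, which gives Assumption~\ref{as:small}. Finally,
\begin{equation}\label{eq:coerce}
x^\top Hx\ge\mu\|r\|^2+\eta^3\|z\|^2,\qquad\|x\|\le2Bm(\|z\|+\|r\|).
\end{equation}
Together with $\|H\|\le20Bm$, this gives Assumption~\ref{as:psd} for large $C$.

\medskip\noindent\emph{Step 5: a solver reveals $\det O$.}
Assume $\mathcal G$. If $\det O=-1$, then $O$ fixes a unit vector $z$, because $s$ is even. Taking this $z$ and $r=0$ in \eqref{eq:forms} gives $\lambda_{\min}(H)\le2Bs\eta^3$.

If $\det O=1$, the eigenangles of $O$ in $[0,\pi]$ have intensity
\[
\frac1\pi\Bigl(1+2\sum_{j=1}^{s/2-1}\cos^2j\vartheta\Bigr)\le\frac s\pi
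\]
\cite[Section 3.2]{Meckes}. So, with probability at least $0.99$, all of them exceed $\pi/(100s)$. Then $\sigma_{\min}(I-O)\ge1/(50s)$, and $\sigma_{\min}(\sum_iT_i-M)\ge\eta/(100s)$. By \eqref{eq:forms},
\[
\frac{\eta}{100s}\|z\|\le2Bm\sqrt{x^\top Hx}+\sqrt B\,\|r\| .
\]
Combined with \eqref{eq:coerce}, this gives $\lambda_{\min}(H)\ge\eta^2\Phi^{-O(1)}$.

Run the solver on an independent standard Gaussian $b\in\R^{s+Bm}$. With probability at least $0.98$, we have $\|b\|^2\le100(s+Bm)$, and the squared component of $b$ along a bottom eigenvector is at least $10^{-4}$. An $\epsilon$-solution satisfies $|b^\top\hat x-b^\top H^{-1}b|\le\epsilon\,b^\top H^{-1}b$. Hence $b^\top\hat x\ge\eta^{-3}\Phi^{-O(1)}$ when $\det O=-1$, and $b^\top\hat x\le\eta^{-2}\Phi^{O(1)}$ when $\det O=1$. For large $C_2$, comparing $b^\top\hat x$ with $\eta^{-5/2}$ determines $\det O$. This is the first inequality in \eqref{eq:two}.

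\medskip\noindent\emph{Step 6: few queries leave most directions unresolved.}
Fix $i$ and modify the algorithm as in Step 2. Call the pair $(\widehat L_i,M)$ the \emph{hint}. The hint depends on $W_i$, so Lemma~\ref{le:wish} does not apply directly. For each fixed value $\mathfrak h$, however, we can answer all queries as if the hint were $\mathfrak h$. This defines a deterministic algorithm $\mathcal A_{\mathfrak h}$ that depends on $W_i$ only through products, and does not depend on $O$. The actual run is $\mathcal A_{\mathfrak h}$ for the true hint.

Apply Lemma~\ref{le:wish} to $\mathcal A_{\mathfrak h}$ with $p=2s$ and $t=72s$, and put $\Gamma=Y^\top Y$. Call the transcript \emph{unresolved} if $\Gamma$ has fewer than $s/2$ eigenvalues below $\sqrt\eta$. If it is not unresolved and $\mathcal G$ holds, then $\|\Gamma\|\le m^2$ by (a), and so $\det\Gamma\le\eta^{s/4}m^{4s}$. For large $C_2$ we have $m^{4s}e^{14h}\le\eta^{-s/8}$. By (b) and Markov's inequality, this event has probability at most
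\[
\bigl(\eta^{s/4}m^{4s}e^{14h}\bigr)^t\le\eta^{9s^2}.
\]
On $\mathcal G$, the hint consists of $2s^2$ multiples of $\eta^3$, each of absolute value at most $Bm$. It therefore takes at most $\eta^{-8s^2}$ values. By a union bound, the probability that $\mathcal G$ holds and the actual transcript is not unresolved is at most $\eta^{s^2}\le0.01$.

\medskip\noindent\emph{Step 7: changing the sign of $\det O$.}
Fix $\mathfrak h$ and an unresolved transcript of $\mathcal A_{\mathfrak h}$. These determine the answer. Conditionally on the transcript, $R$ is Wishart and $O$ is Haar, and they are independent. Whether the true hint equals $\mathfrak h$ depends on $(R,O)$ only through the pair $(L_i,\,T_i+\eta O)$.

Let $F\subseteq\R^{2s}$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at least $\sqrt\eta$. The subspaces $F_1=\{v:(v,0)\in F\}$ and $F_2=\{u:(0,u)\in F\}$ have codimension less than $s/2$ in $\R^s$. Hence there is a unit vector $v\in F_1\cap O^\top F_2$. Choose it as a measurable function of the subspace $O^\top F_2$, and set
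\[
O'=O(I-2vv^\top).
\]
The reflection preserves $O^\top F_2$, so $O'^\top F_2=O^\top F_2$ and the map $O\mapsto O'$ is an involution. Conditionally on $O^\top F_2$, the law of $O$ is invariant under right multiplication by any orthogonal matrix that preserves this subspace. Thus the involution preserves Haar measure. It changes the sign of the determinant.

We compensate for this change inside the unexplored part of $W_i$. The unit vectors $\xi_1=(v,0)$ and $\xi_2=(0,Ov)$ lie in $F$. Put
\[
\Delta=2\eta\,Y\Gamma^{-1}(\xi_2\xi_1^\top+\xi_1\xi_2^\top)\Gamma^{-1}Y^\top .
\]
Since $\|Y\Gamma^{-1}\xi_j\|^2=\xi_j^\top\Gamma^{-1}\xi_j\le\eta^{-1/2}$, we have $\|\Delta\|\le4\sqrt\eta\le\delta_0$. Replacing $R^{-1}$ by $R^{-1}+\Delta$ adds $2\eta(\xi_2\xi_1^\top+\xi_1\xi_2^\top)$ to $E^\top W_i^{-1}E$. This leaves $L_i$ unchanged and adds $2\eta Ovv^\top=\eta(O-O')$ to $T_i$.

So the map $(R^{-1},O)\mapsto(R^{-1}+\Delta,O')$ preserves the hint and turns a right answer into a wrong one. For each $O$ it is a translation in $R^{-1}$. Lemma~\ref{le:wish}(c) therefore gives, conditionally on the transcript,
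\[
0.99\,\Pr(\text{hint}=\mathfrak h,\ \|R\|\le18m,\ \text{right})\le\Pr(\text{hint}=\mathfrak h,\ \text{wrong}).
\]
Integrate over the unresolved transcripts of $\mathcal A_{\mathfrak h}$, and then sum over $\mathfrak h$. For the actual run we obtain
\[
0.99\,\Pr(\mathcal G,\ \text{unresolved},\ \text{right})\le\Pr(\text{wrong}).
\]
The probability on the left is thus at most $1/1.99$. With Step 6 this proves \eqref{eq:two}. We conclude that $T\ge Bm/6\ge12sBD=\Omega(s\min\{\kappa,\sqrt{n\kappa}\})$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:approx}}
\begin{proof}
(a) Let $V,G_1,\dots,G_n\in\R^{d\times k}$ have independent $N(0,1/d)$ entries. Put $\tau^2=1300q/n$ and
\[
X_i=\tau V+G_i,\qquad H_i=I/n+X_iX_i^\top .
\]
For large $C$, the event $\mathcal G$ that $\|V\|\le3$ and $\|[G_1,\dots,G_n]\|\le3$ has probability at least $0.99$. The matrix $[X_1,\dots,X_n]$ differs from $[G_1,\dots,G_n]$ by a matrix of rank $k$. Hence, on $\mathcal G$, we have $\lambda_{k+1}(H)\le10$ and $\lambda_1(H)\le1+9(1+\sqrt{1300q})^2\le Cq$. So $H$ is in the class.

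Write $\bar X$ and $\bar G$ for the averages of the $X_i$ and of the $G_i$. Then $H\succeq I+n\bar X\bar X^\top$, and $\|\bar G\|\le3/\sqrt n$ on $\mathcal G$. For every unit vector $c\in\R^k$,
\[
\tau\|Vc\|_{H^{-1}}\le\|\bar Xc\|_{H^{-1}}+\|\bar Gc\|\le4/\sqrt n .
\]
On $\mathcal G$, any $q$-approximation $P$ therefore satisfies
\begin{equation}\label{eq:P}
\lambda_{k+1}(P)\le10,\qquad\|Vc\|_{P^{-1}}^2\le\frac{16q}{n\tau^2}<\frac1{80}\quad\text{for all unit }c .
\end{equation}

Now fix the seed of an algorithm that makes $T\le k/\tau^2=nk/(1300q)$ queries. Answer a query $(i,v)$ by revealing both $c'=X_i^\top v$ and $X_ic'$. Let $\Pi_i$ be the projector in $\R^k$ onto the span of the vectors $c'$ used with component $i$, so that $\sum_i\tr\Pi_i\le T$. Let $\mathcal S$ be the span of all query vectors $v$. At the end, also reveal the projections onto $\mathcal S$ of the columns of $V$ and of every $G_i$.

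All observations are adaptively chosen linear functions of a Gaussian vector. The posterior is therefore the same as if these functions had been fixed in advance. In an orthonormal basis of $\mathcal S^\perp$, the rows of $V$ are conditionally independent Gaussian vectors with covariance
\[
\frac1d\Bigl(I+\tau^2\sum_i\Pi_i\Bigr)^{-1}.
\]
Let $c$ be a unit eigenvector of $\sum_i\Pi_i$ with eigenvalue at most $T/k\le1/\tau^2$. On $\mathcal S^\perp$, the vector $Vc$ is a known vector plus isotropic Gaussian noise of variance at least $1/(2d)$.

Let $F$ be the orthogonal complement of $\mathcal S$ and of the top $k$ eigenvectors of the output $P$. It is determined by the observations, and $\dim F\ge d-T-k\ge d/2$. A noncentral chi-squared variable is stochastically larger than the central one. So, for large $C$, the projection of $Vc$ onto $F$ has squared norm at least $1/8$ with probability at least $0.99$. In that case $\lambda_{k+1}(P)\le10$ implies $\|Vc\|_{P^{-1}}^2\ge1/80$, so \eqref{eq:P} fails. The algorithm thus succeeds with probability at most $0.02$, a contradiction.

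(b) Divide the components into $g=\lfloor q\rfloor$ groups of size at most $\lceil n/g\rceil$. Apply Lemma~\ref{le:dom} to the $g$ group sums with $Q_0=10I$. Its hypothesis holds on the span of the bottom $d-k$ eigenvectors of $H$. The cost is $\Ot((g+k)n/g)=\Ot(nk/q)$ queries. The output satisfies $Q\preceq11H$ and $H\preceq7gQ$, so $Q/11$ is a $77q$-approximation. The last claim is Theorem~\ref{th:upper} with $\mu=1$, $s=0$ and $\kappa=10n$.
\end{proof}

\subsection{Proof of Corollary~\ref{co:newton}}
\begin{proof}
At step $t$ subtract from $w_t$ an $\epsilon_t$-solution of \eqref{eq:newton}, where $\epsilon_t=2^{-2^t}/(4\chi)$. Divide the failure probability equally among the steps. Let $a_t=\|w_t-w_*\|/(2r_0)$. We prove $a_t\le2^{-2^t}$ by induction; the case $t=0$ is the hypothesis.

Let $x$ be the exact step. Since $\nabla^2f(w_t)\succeq(\mu/\chi)I$, the usual Newton estimate gives
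\[
\|w_t-x-w_*\|\le\frac{\chi L_H}{2\mu}\|w_t-w_*\|^2=\frac{a_t}2\|w_t-w_*\| .
\]
In particular, $\|x\|\le2\|w_t-w_*\|$. The condition number of $H$ is at most $\chi^2$, so the computed step differs from $x$ by at most $\chi\epsilon_t\|x\|$. Hence $a_{t+1}\le a_t^2/2+2\chi\epsilon_ta_t\le2^{-2^{t+1}}$.

There are $\lceil\log_2\log_2(1/\epsilon)\rceil$ steps, and $\epsilon_t\ge\epsilon/(4\chi)$ in each of them. Each step costs $n$ component gradients and, by Theorem~\ref{th:upper}, $\Ot(\Phi)$ queries.
\end{proof}

\end{document}
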